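# SIGN REVERSAL AND A SHARP DIMENSION THRESHOLD FOR SCREENED RIDGE-SCAD QUANTILE REGRESSION WITH INDEPENDENT NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amin, Song, Thorlie and Wang (2015) treat ultrahigh dimensional data by applying rank correlation screening, one-step Ridge-SCAD quantile regression and BIC tuning to a single sample. We determine how far their oracle property extends to this procedure. We assume independent normal predictors, a fixed sparse coefficient vector $\beta_0$, integrable errors with a regular positive density, and $\log n\ll\log p\ll n^{1/3}$, and we exclude one degenerate case. Suppose that $Dn/\log n$ predictors survive screening. If $\log p\ll(\log n)^2$ and $D$ exceeds an explicit constant, the oracle property holds. If $\log p\gg(\log n)^2$, then for every $D$ the estimator converges to $\eta\beta_0$ with $\eta<1$. For median regression with symmetric unimodal errors, we give an exact criterion for $\eta<0$. Laplace and $t_3$ errors meet it when $\|\beta_0\|$ is below a positive constant. Every significant predictor is then selected with the wrong sign.

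## KEYWORDS

Rank correlation screening; Ridge-SCAD; Quantile regression; BIC; Oracle property.

## 1. INTRODUCTION

Amin et al. (2015) combined the ridge and SCAD penalties in quantile regression. As in Zou and Li (2008), their estimator takes one weighted $L_1$ step from the unpenalized fit. Their theorems require $p^3/n\to0$. For larger $p$ they retain $\lceil 4n/\log n\rceil$ predictors by the rank correlation screening (RCS) of Li et al. (2012), fit the estimator to the same data, and tune it by BIC. This extension is supported by simulation only.

Each stage has its own theory. Fan and Lv (2008) and Li et al. (2012) showed that screening can retain all significant predictors when $p$ is exponentially large. Wang et al. (2012), Fan et al. (2014) and Tan et al. (2022) proved oracle properties for penalized quantile regression in such dimensions, with a theoretical penalty level and no screening. Chen and Chen (2008) pointed out that ordinary BIC is too liberal in large model spaces. The consistent criteria of Fan and Tang (2013) and Wang et al. (2013) charge at least order $\log p$ per variable, and Lee et al. (2014) enlarge the charge in quantile regression.

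The closest earlier work concerns the reuse of data after selection. Freedman (1983), Fan et al. (2012) and Fan and Zhou (2016) quantified the spurious fit produced by selected noise variables. To our knowledge, the limit of the significant coefficients after RCS has not been identified, nor has the range of $p$ in which the complete procedure works.

We address both questions for independent normal predictors, a fixed signal and $\log n\ll\log p\ll n^{1/3}$, under the error and nondegeneracy conditions of Section 2.2. When enough predictors are retained, the boundary is
$$\log p\asymp(\log n)^2 .$$
Below it, ordinary BIC gives the oracle property, although its charge $\log n$ is negligible compared with $\log p$. Above it, the estimator is inconsistent and can reverse every sign, although screening retains all significant predictors.

Two effects are responsible. First, a signed average of the retained noise predictors reconstructs the ranks of the response. The regression thus acquires the rank of $Y$ as a hidden covariate. Second, the retained noise predictors have scores of order $\sqrt{\log p/n}$ that differ from each other only by order $n^{-1/2}$. Until most of them have entered the model, their coefficients are of order at most $n^{-1/2}$ on average. Each therefore lowers the loss by about $\sqrt{\log p}/n$, while BIC charges $\log n/n$.

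Section 2 defines the procedure and states the results. Section 3 evaluates the constants for three error distributions. The proofs are in Section 4, and Section 5 discusses the scope of the results.

## 2. SCREENED RIDGE-SCAD QUANTILE REGRESSION

### 2.1 Screening, Estimation and Tuning Procedure

Consider the model
$$Y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $p=p_n$ predictors. Write $\beta_0=(\beta_{10}^T,0^T)^T$ with $\beta_{10}\in\mathbb R^k$, and let $w_i$ contain the first $k$ coordinates of $x_i$. Fix $\tau\in(0,1)$ and $D>0$. Put $\psi(x)=\tau-I(x<0)$, $\rho_\tau(x)=x\psi(x)$ and
$$L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-x_i^T\beta).$$

RCS computes
$$\omega_j=\frac1{n(n-1)}\sum_{i\ne l}I(x_{ij}<x_{lj})I(Y_i<Y_l)-\frac14 .$$
It retains the set $\mathcal M$ of the $d_n=\lceil Dn/\log n\rceil$ indices with the largest $|\omega_j|$, breaking ties by index. The initial estimator $\tilde\beta_n$ minimizes $L_n$ over vectors supported on $\mathcal M$. Over the same vectors, the Ridge-SCAD estimator $\hat\beta_n(\lambda)$ minimizes
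$$L_n(\beta)+\sum_{j\in\mathcal M}\lambda_j|\beta_j|,\qquad \lambda_j=P'_\lambda(|\tilde\beta_{nj}|)+\gamma_n|\tilde\beta_{nj}|,\tag{1}$$
where $P'_\lambda(x)=\min\{\lambda,(3.7\lambda-x)_+/2.7\}$ and $\gamma_n\ge0$. These are the weights of Amin et al. (2015, Section 2.3), written with absolute values. Any minimizers may be used.

Finally, let $edf(\lambda)$ count the nonzero coefficients, and let
$$BIC(\lambda)=\log L_n(\hat\beta_n(\lambda))+\frac{\log n}{n}\,edf(\lambda).$$
We take any $\hat\lambda>0$ at which this is within $n^{-2}$ of its infimum. Amin et al. use $D=4$.

### 2.2 Asymptotic Properties

**C1)** The errors are i.i.d. and independent of the predictors, with $\tau$th quantile zero and $E|\varepsilon|<\infty$. Their density $f$ is bounded and continuous, and $f(x)\ge C^{-1}e^{-Cx^2}$ for some $C$.

**C2)** The $x_i$ are i.i.d. $N(0,I_p)$. The number $k\ge1$ and the vector $\beta_{10}$ are fixed, and all entries of $\beta_{10}$ are nonzero.

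**C3)** $\log p/\log n\to\infty$, $\log p=o(n^{1/3})$ and $\sqrt n\gamma_n\to0$.

Let $G$ and $g$ be the distribution function and density of $Y$, and let $\phi=\sqrt3(2G-1)$. The population regression that includes the hidden covariate has risk
$$R(b,c)=E\rho_\tau\big(Y-w^Tb-c\,\phi(Y)\big).$$
Put $R_0=E\rho_\tau(\varepsilon)$, $R_*=\min R$ and $D_*=\log(R_0/R_*)$.

**Theorem 2.2.1 (Limit of the Initial Estimator)**

Under (C1)–(C3), $R$ has a unique minimizer $(b_*,c_*)$. It satisfies $b_*=\eta\beta_{10}$ with $\eta<1$, $c_*>0$ and $0<R_*<R_0$. Moreover, $\Pr(\{1,\dots,k\}\subset\mathcal M)\to1$ and $\|\tilde\beta_n-\eta\beta_0\|\to0$ in probability.

**Theorem 2.2.2 (Sign Reversal)**

Assume (C1) and (C2) with $\tau=1/2$, and let $f$ be even and nonincreasing on $[0,\infty)$. Define $y_1$ by $G(y_1)=(2+\sqrt2)/4$. Then
$$\operatorname{sgn}\eta=\operatorname{sgn}\{2g(y_1)-g(0)\}.$$

The last condition excludes the case in which the initial estimator tends to zero.

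**C4)** $\eta\ne0$.

An estimator $(\hat\beta_{1n}^T,\hat\beta_{2n}^T)^T$ has the *oracle property* if $\Pr(\hat\beta_{2n}=0)\to1$ and
$$\sqrt n(\hat\beta_{1n}-\beta_{10})\to N\big(0,\tau(1-\tau)f(0)^{-2}I_k\big)\quad\text{in distribution}.$$

**Theorem 2.2.3 (Threshold for the Oracle Property)**

Assume (C1)–(C4).

1. If $\lambda_n$ is deterministic, $\lambda_n\to0$ and $\lambda_n\sqrt{n/d_n}\to\infty$, then $\hat\beta_n(\lambda_n)$ has the oracle property.
2. If $\log p=o((\log n)^2)$ and $D>D_*$, then $\hat\beta_n(\hat\lambda)$ has the oracle property.
3. Suppose either that $\log p/(\log n)^2\to\infty$, or that $\log p=o((\log n)^2)$ and $D<D_*$. Then, in probability,
$$\|\hat\beta_n(\hat\lambda)-\eta\beta_0\|\to0\qquad\text{and}\qquad edf(\hat\lambda)\,\frac{\log p}{n}\to\infty .$$

By part 1, the solution path contains an estimator with the oracle property on both sides of the threshold. Parts 2 and 3 determine whether BIC finds it.

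## 3. NUMERICAL STUDIES

The following values come from closed-form expressions, not from simulation. Throughout, $\tau=1/2$ and $\sigma=\|\beta_0\|$. The proof of Theorem 2.2.2 also gives
$$\min_cE|Y-c\phi(Y)|=E\{|Y|\operatorname{sgn}(|Y|-y_1)\}.\tag{2}$$

**Example 3.1**

Let $\varepsilon\sim N(0,1)$. Then $y_1/\mathrm{sd}(Y)<1.06$, so $\kappa_0=2g(y_1)/g(0)-1>0.14$. Hence $0<\eta<1$ for every $\sigma>0$, and (2) equals $\kappa_0E|Y|$.

Write $Y-w^Tb_*=\alpha Y+\nu N$, with $N$ standard normal and independent of $Y$. Then $\alpha^2\mathrm{Var}(Y)+\nu^2\ge1$. Jensen's inequality gives
$$2R_*\ge\max\{|\alpha|\kappa_0E|Y|,\ |\nu|E|N|\}\ge\kappa_0E|N|/\sqrt2 .$$
Thus $D_*<2.5$. With $D=4$, the threshold $(\log n)^2$ applies at every signal strength.

**Example 3.2**

Let $\varepsilon\sim t_3$. At $x=\sqrt3\tan\alpha\ge0$ we have
$$\Pr(\varepsilon\le x)=\frac12+\frac{2\alpha+\sin2\alpha}{2\pi},\qquad \frac{f(x)}{f(0)}=\cos^4\alpha,\qquad \frac{E|\varepsilon|I(|\varepsilon|>x)}{E|\varepsilon|}=\cos^2\alpha .$$
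The $(2+\sqrt2)/4$ quantile has $0.63<\alpha<0.64$. As $\sigma\to0$,
$$2g(y_1)/g(0)\to2\cos^4\alpha<0.86 .$$
The limiting risk is minimized at $b=0$, so (2) gives $D_*\to-\log\cos2\alpha\in(1.18,1.25)$.

Hence $\eta<0$ and $1<D_*<4$ for every sufficiently small fixed $\sigma$. With $D=4$, the procedure passes from the oracle property to complete sign reversal at the threshold. With the common choice $D=1$, it reverses the signs on both sides.

**Example 3.3**

Let $f(x)=e^{-|x|}/2$. The inequality $f(x)\le\Pr(\varepsilon>x)$ is preserved by convolution, so $2g(y_1)\le1-1/\sqrt2<0.293$. Also $g(0)=e^{\sigma^2/2}(1-\Phi(\sigma))$, where $\Phi$ is the standard normal distribution function. This decreases in $\sigma$ and exceeds $0.3$ at $\sigma=3/4$. Therefore $\eta<0$ whenever $0<\sigma\le3/4$.

## 4. PROOF OF THEOREMS

Constants $C$ may change from line to line, and "w.h.p." means with probability tending to one. We write $\|v\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $v$ in absolute value. Let $W$ have rows $w_i^T$, and put $S=w^T\beta_{10}$, $\sigma=\|\beta_{10}\|$ and $d=d_n-k$.

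Let $\mathcal N$ consist of the $d$ indices $j>k$ with the largest $|\omega_j|$. With $\chi=\sqrt3(2\Phi-1)$, define
$$T_j=n^{-1/2}\sum_i\phi(Y_i)\chi(x_{ij}),\qquad Z_j=\operatorname{sgn}(T_j)(x_{1j},\dots,x_{nj})^T .$$
Let $Z$ have columns $Z_j$, $j\in\mathcal N$. Changing the signs of retained columns only changes the signs of their coefficients. We therefore write fits as $Wb+Z\theta$ and their loss as $L_n(b,\theta)$.

Define $t$ by $2(p-k)(1-\Phi(t))=d$. Then $t^2\sim2\log p$ and $e^{-t^2/2}\asymp td/p$. Split the rows into two fixed halves. Let $\Omega$ be the event that $|\sum_{i\in I}(\phi(Y_i)^2-1)|\le n^{2/3}$ for both halves $I$. It holds w.h.p.

**Lemma 4.1:**

Assume (C1)–(C3). Let $a^0\in\{\tau-1,\tau\}^n$ be a function of $(W,Y)$, and put $H_j=n^{-1/2}Z_j^Ta^0$ for $j\in\mathcal N$.

(a) W.h.p., $\mathcal M=\{1,\dots,k\}\cup\mathcal N$ and $|T_j|\ge t-2/t$ on $\mathcal N$.

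(b) For each fixed $\zeta>0$, w.h.p. no interval of length $\zeta$ contains more than $C\zeta d$ of the $H_j$.

(c) The decreasing order statistics satisfy
$$\max_{1\le s\le d/4}\ \frac1s\sum_{j\le s}(H_{(j)}-H_{(2s)})=O_P(1),$$
and the same holds for $-H$.

**Proof:**

For $j\le k$, the population value of $\omega_j$ is a nonzero constant. Hoeffding's inequality gives $\max_{j>k}|\omega_j|=o_P(1)$. This identifies $\mathcal M$.

For $j>k$, the Hoeffding decomposition is $6\sqrt n\,\omega_j=T_j+\sqrt n\,U_j$, where $U_j$ is a bounded canonical U-statistic of order two. Such statistics satisfy $\Pr(|U_j|>x)\le Ce^{-nx/C}$ (Arcones and Giné, 1993).

We use the following theorem of Zaitsev (1987). Suppose that independent centred vectors $V_i\in\mathbb R^2$ satisfy
$$|E(u^TV_i)^2(v^TV_i)^{m-2}|\le\tfrac12m!\,(B\|v\|)^{m-2}E(u^TV_i)^2$$
for all $u,v$ and $m\ge3$. Then, for each $x>0$, their sum can be coupled with a centred normal vector of the same covariance so that the distance exceeds $x$ with probability at most $Ce^{-x/(CB)}$.

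Apply this given $(W,Y)$, independently for each $j>k$, to $V_i=n^{-1/2}(\phi(Y_i)\chi(x_{ij}),a_i^0x_{ij})$. These are linear images of the nondegenerate sub-Gaussian vector $(\chi(x_{ij}),x_{ij})$, so $B=Cn^{-1/2}$ is admissible. Rescale the first normal coordinate to have variance one. On $\Omega$, the total approximation error is w.h.p. $O(t^2n^{-1/2}+tn^{-1/3})=o(1/t)$, uniformly in $j$.

Thus $6\sqrt n\,\omega_j$ and $T_j$ are within $o(1/t)$ of $T'_j$, and on $\mathcal N$ the variable $H_j$ is within $o(1/t)$ of
$$H'_j=\alpha|T'_j|+\nu N_j .$$
Here the $T'_j$ and $N_j$ are conditionally independent standard normals, and $|\alpha|\le1$. Also $C^{-1}\le\nu\le1$, because the squared correlation of $\chi(x_{ij})$ and $x_{ij}$ is $3/\pi<1$.

For fixed $x$, the number of indices with $|T'_j|\ge t+x/t$ is $(e^{-x}+o_P(1))d$. Taking $x=\pm1/2$ shows that w.h.p.
$$\mathcal N^-=\{j:|T'_j|\ge t+1/t\}\ \subset\ \mathcal N\ \subset\ \mathcal N^+=\{j:|T'_j|\ge t-1/t\}.$$
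This proves (a).

On $\mathcal N^\pm$, the $H'_j$ are conditionally i.i.d. with a law $F^\pm$. These laws are log-concave, with bounded density and bounded variance. Uniform convergence of the empirical distribution on $\mathcal N^+$ proves (b).

Because the normal hazard rate is increasing, $F^+$ and $F^-$ can be coupled within $2/t$. Let $q(u)$ be the upper $u$-quantile of $F^+$. The hazard rate of $F^+$ is at least $1/C$ above its median, so $q(u)-q(u')\le C\log(u'/u)$ for $u\le u'\le1/2$.

For the order statistics of $m$ uniform variables, the ratios $mU_{(j)}/j$ and their reciprocals are $O_P(1)$ uniformly in $j$. Hence, with probability arbitrarily close to one for large $M$ and $n$,
$$H_{(j)}\le q\Big(\frac{j}{Md}\Big)+1,\qquad H_{(2s)}\ge q\Big(\frac{2Ms}{d}\Big)-1\qquad\text{for all } j\le s\le \frac d{4M}.$$
The difference is at most $C\log(2M^2s/j)+2$, whose average over $j\le s$ is bounded. For $d/(4M)<s\le d/4$, the bound follows because the squared deviations of the $H_j$ from the mean of $F^+$ sum to $O_P(d)$. The same argument applies to $-H$. ∎

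We next define a law $Q$ with i.i.d. rows. Under $Q$, the pair $(w_i,Y_i)$ has its original distribution. Given this pair, the entries $z_{ij}$ are independent with density proportional to
$$\exp\{-z^2/2+u_i\chi(z)\},\qquad u_i=t\phi(Y_i)/\sqrt n .$$
Write
$$z_{ij}=\mu\phi_n(Y_i)+\xi_{ij},\qquad \mu=t\sqrt{3/(\pi n)},\tag{3}$$
where the first term is the conditional mean under $Q$. Then $\phi_n\to\phi$ uniformly, and the $\phi_n$ are uniformly Lipschitz. The $\xi_{ij}$ are conditionally centred, log-concave and uniformly sub-Gaussian. Their laws tend to $N(0,1)$ in quadratic Wasserstein distance, uniformly in $Y_i$.

We also use (3) to define a matrix $\Xi$, with rows $\xi_i^T$, from the observed $Z$. By (C3),
$$\mu\asymp\sqrt{\log p/n},\qquad d\mu^2\to\infty,\qquad \mu=o(\sqrt{d/n}).$$

The next lemma transfers bounds from $Q$ to the screened data. Comparing part of a conditioned sample with a tilted sample is a classical device; see Diaconis and Freedman (1988).

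**Lemma 4.2:**

Assume (C1)–(C3). Let $E$ be an event concerning one half of the rows of $(W,Y)$ and of $s$ further columns. The probability that $\Omega$ and the conclusion of Lemma 4.1(a) hold, and that $E$ occurs for some $s$ columns of $Z$, is at most $(Cd/s)^sQ(E)$.

**Proof:**

For standard normal $N$ we have $\log Ee^{u\chi(N)}=u^2/2+O(u^4)$. Hence on $\Omega$, given $(W,Y)$, the likelihood ratio of a standard normal column to a tilted column is at most
$$Ce^{-t^2/2}e^{-t(T_j-t)}.\tag{4}$$
Condition under $Q$ on the chosen half of the column. By the Berry–Esseen theorem for the other half, $T_j$ lies in any given interval of length $1/t$ with probability at most $C/t$. The conditional integral of (4) over $\{T_j\ge t-2/t\}$ is therefore at most $Ce^{-t^2/2}/t\le Cd/p$. The columns are independent given $(W,Y)$. Multiply over the $s$ columns, and sum over at most $2^s\binom ps$ choices of indices and signs. ∎

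**Proof of Theorem 2.2.1:**

Let $N$ be an independent standard normal variable, and put
$$R(b,c,v)=E\rho_\tau(Y-w^Tb-c\phi(Y)-vN).$$
This function is positive, convex and coercive. By strict Jensen's inequality it exceeds $R(b,c)$ when $v\ne0$.

Suppose that $(b_1,c_1)$ and $(b_2,c_2)$ both minimize $R$. Since $(w,Y)$ has full support, their residuals $r_1,r_2$ satisfy $r_1r_2\ge0$ for all $(w,y)$.

If $b_1\ne0$, this forces $r_2=\alpha r_1$ for a constant $\alpha$, and letting $y\to\infty$ gives $\alpha=1$. The case $b_2\neq0$ is symmetric.

If $b_1=b_2=0$ and $c_1<c_2$, then $y/\phi(y)$ avoids $(c_1,c_2)$. It is continuous on each side of the median and tends to $+\infty$ in both tails, so it is at least $c_2$. For $c\in(c_1,c_2)$ the residual then has the sign of $\phi$, and $\partial_cR<0$. This is a contradiction, so the minimizer is unique.

Reflecting the component of $w$ orthogonal to $\beta_{10}$ now gives $b_*=\eta\beta_{10}$. At $(\beta_{10},0)$ we have $\nabla_bR=0$ and
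$$\partial_cR=-E\,\psi(\varepsilon)\{\phi(S+\varepsilon)-\phi(S)\}<0 .$$
By convexity, $R_*<R_0$ and $c_*>0$.

Let $r_*=\varepsilon-(\eta-1)S-c_*\phi(S+\varepsilon)$ be the residual at the minimizer. If $\eta\ge1$, then $r_*$ is strictly decreasing in $S$, and it changes sign when $|\varepsilon|<\sqrt3c_*$. This gives $ES\psi(r_*)<0$, contrary to the first-order condition. Thus $\eta<1$.

Now put
$$\bar L_n(b,c,\theta)=\frac1n\sum_i\rho_\tau\big(Y_i-w_i^Tb-c\phi_n(Y_i)-\xi_i^T\theta\big).$$
Then $L_n(b,\theta)=\bar L_n(b,c(\theta),\theta)$, where $c(\theta)=\mu\sum_j\theta_j$.

Under $Q$, the rows $(w_i,\phi_n(Y_i),\xi_i)$ are sub-Gaussian. The sum of their squared inner products with a fixed unit vector exceeds $Cn$ with probability at most $e^{-n}$. At a fixed parameter in a ball of fixed radius, the losses minus $\rho_\tau(Y_i)$ are also sub-Gaussian. Their average over a half deviates from its mean by $\zeta$ with probability at most $2e^{-n\zeta^2/C}$.

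Nets of fixed mesh, and the factor in Lemma 4.2 with $s=d$, have size $e^{O(d)}=e^{o(n)}$. It follows that w.h.p. $\|\Xi\|_{op}\le C\sqrt n$ and $\bar L_n$ is $C$-Lipschitz. Using also the Wasserstein approximation, we obtain
$$\sup|\bar L_n(b,c,\theta)-R(b,c,\|\theta\|)|=o_P(1)$$
on every ball of fixed radius.

The vector $\theta_*=c_*\mathbf 1/(d\mu)$ has $c(\theta_*)=c_*$, $\|\theta_*\|_1=c_*/\mu$ and $\|\theta_*\|\to0$. Convexity now gives three facts.

**(F1)** Both $L_n(b_*,\theta_*)$ and $\min L_n$ tend to $R_*$ in probability.

**(F2)** If $L_n(b,\theta)\le R_*+o_P(1)$, then $(b,c(\theta),\|\theta\|)\to(b_*,c_*,0)$ in probability.

**(F3)** W.h.p., $L_n(b,\theta)\le L_n(0,0)$ implies $\|b\|+|c(\theta)|+\|\theta\|\le C$.

Applying (F1) and (F2) to the initial estimator $(\tilde b,\tilde\theta)$ completes the proof. ∎

**Proof of Theorem 2.2.2:**

The density $g$ is even and strictly decreasing on $[0,\infty)$. Hence $\phi$ is odd and strictly concave on $[0,\infty)$. With $c_0=y_1/\phi(y_1)$,
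$$\operatorname{sgn}(Y-c_0\phi(Y))=\operatorname{sgn}(Y)\operatorname{sgn}(|Y|-y_1).$$
The variable $|\phi(Y)|/\sqrt3$ is uniform on $(0,1)$, and $\int_0^{1/\sqrt2}u\,du=\int_{1/\sqrt2}^1u\,du$. Thus $\partial_cR(0,c_0)=0$, which also proves (2).

Since $S$ is normal, $E(S\mid Y=y)g(y)=-\sigma^2g'(y)$. Therefore
$$\frac{d}{dx}R(x\beta_{10},c_0)\Big|_{x=0}=\sigma^2\int_0^\infty g'(y)\operatorname{sgn}(y-y_1)\,dy=-\sigma^2\{2g(y_1)-g(0)\}.$$
Convexity and uniqueness of the minimizer give the result. ∎

Two more lemmas are needed for Theorem 2.2.3. The first linearizes the scores along the whole solution path.

Let $r^0$ be either $\varepsilon$ or $r_*$. Put $a_i^0=\psi(r_i^0)$, $h=Z^Ta^0/n$ and $\Lambda_s=\log(ed/s)$. For $\theta\ne0$, let $\kappa=\kappa(b,\theta)$ be the density at zero of $Y-w^Tb-z^T\theta$ under $Q$, and let
$$\delta=\delta(b,\theta)=Q\{\psi(Y-w^Tb-z^T\theta)\ne\psi(r^0)\}.$$

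**Lemma 4.3:**

Under (C1)–(C3), the following holds w.h.p. There is a number $\bar h$ with $|\bar h|\le C\mu$ such that, for all $1\le s\le d$,
$$\|h-\bar h\mathbf 1\|_{(s)}\le C\sqrt{s\Lambda_s/n}.\tag{5}$$
For every $b$, every $\theta\ne0$ with at most $s$ nonzero entries, and every vector $a$ with $a_i\in\partial\rho_\tau(Y_i-w_i^Tb-z_i^T\theta)$,
$$Z^Ta/n=h+u\mathbf 1-\kappa\theta+e,\qquad |u|\le C\mu,\tag{6}$$
where
$$\|e\|_{(s)}\le C\sqrt{s\Lambda_s/n}\,\big(\delta+\sqrt{s/n}\big)^{1/3}+C\mu\sqrt\delta .\tag{7}$$
When $(b,c(\theta),\theta)$ is bounded, $\kappa\ge1/C$. If also $|b^T\beta_{10}|$ is bounded away from zero, then $\kappa\le C$.

**Proof:**

The first term of (3) supplies $\bar h$ and $u$. It remains to study $\Xi^Ta^0/n$ and $\Xi^T(a-a^0)/n$.

*The mean.* Put $\Psi=\psi(Y-w^Tb-z^T\theta)$ and $u_Y=t\phi(Y)/\sqrt n$. Stein's integration by parts under $Q$ gives
$$E\{(z_j-u_Y\chi'(z_j))\Psi\}=-\kappa\theta_j,\qquad E(z_j\mid Y)=u_YE(\chi'(z_j)\mid Y).$$
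Hence
$$E\,\xi_j(\Psi-\psi(r^0))=-\kappa\theta_j+E\,V_j(\Psi-\psi(r^0)),$$
where $V_j=u_Y\{\chi'(z_j)-E(\chi'(z_j)\mid Y)\}$. The $V_j$ are orthogonal, with $L_2$ norms at most $C\mu$. By Bessel's inequality, the last terms form a vector of norm at most $C\mu\sqrt\delta$.

*The fluctuations.* Work under $Q$ with one half of the rows and $\min(2s,d)$ columns. Fix a unit vector $v$ on these columns. Put $X_i=\xi_i^Tv$ and $x=Ks\Lambda_s$, with $K$ a large constant.

The function $\Psi-\psi(r^0)$ is a difference of indicators of two sets. Each is a half-space intersected with a fixed set, so these sets form a class of VC dimension at most $Cs$. Restrict the class to sets of probability at most $\bar\delta$, where $\bar\delta\in[\sqrt{s/n},1]$ is dyadic. Note that $x+s\log(en/s)\le Cn\bar\delta$.

The following statements hold outside probability $Ce^{-x}$.

- Every set in the class contains at most $Cn\bar\delta$ observations, by the relative VC inequality (Vapnik, 1998).
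- Every set of at most $Cn\bar\delta$ rows has $\sum X_i^2\le Cn\bar\delta\log(e/\bar\delta)$, by a sub-Gaussian union bound.
- The full sum of the $X_i^2$ is at most $Cn$.

On this event the functions $X1_A$ have empirical $L_2$ radius at most $C\{\bar\delta\log(e/\bar\delta)\}^{1/2}$, and their covering numbers at scale $\zeta$ are at most $(C/\zeta)^{Cs}$. Dudley's inequality, with its sub-Gaussian tail, bounds their Rademacher averages uniformly by $C\sqrt{x/n}\,\bar\delta^{1/3}$, outside probability $Ce^{-x}$. Since $EX^21_A\le C\bar\delta^{2/3}$, symmetrization for probabilities gives the same bound for the centred empirical averages. These tools are in van der Vaart and Wellner (1996, Chapters 2.2, 2.3 and 2.6). A sub-Gaussian bound also gives $|n^{-1}\sum X_ia_i^0|\le C\sqrt{x/n}$ outside probability $2e^{-x}$.

Take a union over a $1/2$-net of $v$, the dyadic levels and both halves, and apply Lemma 4.2. For large $K$, the failure probability over all $s$ is at most $o(1)+C\sum_se^{-s\Lambda_s}=o(1)$. The chosen columns may include the support of $\theta$ and any $s$ other indices. This proves (5), and it proves (7) when $a$ is $\psi$ of the residuals.

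Any other choice of $a$ differs only at zero residuals. The original data have a joint density, so almost surely there are at most $s+k$ of these. By the second statement above and the Cauchy–Schwarz inequality, their contribution is covered by (7).

*Bounds on $\kappa$.* Put $r=Y-w^Tb-c(\theta)\phi_n(Y)$. Given $(w,Y)$, the variable $\xi^T\theta/\|\theta\|$ is centred and log-concave, with variance tending to one. Its density at $y$ therefore lies between $C^{-1}I(|y|\le1/C)$ and $Ce^{-|y|/C}$. Thus
$$\frac{\Pr(|r|\le\|\theta\|/C)}{C\|\theta\|}\le\kappa\le\frac{C}{\|\theta\|}Ee^{-|r|/(C\|\theta\|)} .$$
For $\|w\|\le1$, the map $\varepsilon\mapsto r$ is Lipschitz and has a root in a fixed bounded interval. Positivity of $f$ gives the lower bound.

For the upper bound, write $b=\eta'\beta_{10}+b^\perp$ with $b^\perp$ orthogonal to $\beta_{10}$. Then $w^Tb^\perp$ is independent of $(S,Y)$. If $\varphi_\sigma$ is the density of $S$, the density of $r$ is at most
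$$\frac{\|f\|_\infty}{|\eta'|}\sup_x\int\varphi_\sigma\Big(\frac{y-c(\theta)\phi_n(y)-x}{\eta'}\Big)dy\le C,$$
because $c(\theta)\phi_n$ is bounded. Hence $\kappa\le C$. ∎

The second lemma shows that no single noise predictor stands out in the initial fit.

**Lemma 4.4:**

Under (C1)–(C4), w.h.p. $\|\tilde\theta\|_\infty\le C\sqrt{\log n/n}$.

**Proof:**

Fix $j>k$. Let $\mathcal V$ be the span of the $d-1$ highest ranked noise columns other than column $j$. It depends only on $Y$ and the other noise columns. Put
$$\Gamma(r)=\min_{v\in\mathcal V}\sum_i\rho_\tau(r_i-v_i).$$
This function is convex. Its subgradients lie in $[-1,1]^n$ and are orthogonal to $\mathcal V$.

Let $E_j$ be the event on which the following three statements hold.

- $\sum_i(|Y_i|+\|w_i\|)\le Cn$.
- At least $n/C$ rows have $|Y_i|\le1$.
- The vector $m=(\mu\phi_n(Y_i))_i$ is within $C\sqrt{n/d}$ of $\mathcal V$.

W.h.p., $E_j$ holds for all $j\in\mathcal N$. For the third statement, average the other columns of $Z$ and use $\|\Xi\|_{op}\le C\sqrt n$.

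Let $Q_j$ tilt only column $j$, which we denote by $z$. Fix $b$ in a small ball around $b_*$, and let $\Delta=\pm K\sqrt{\log n/n}$. We claim that for large $K$, on $E_j$ and outside $Q_j$-probability $n^{-2k-4}$,
$$\Gamma(Y-Wb-\Delta z)-\Gamma(Y-Wb)\ge\log n.\tag{8}$$

Given $Y$, the pairs $(S_i,z_i)$ are independent. By (C1), there is $\sigma_0>0$ such that, when $|Y_i|\le1$, the conditional density of $(S_i/\sigma_0,z_i)$ dominates a fixed multiple of the standard bivariate normal density. Represent these laws as mixtures, and let $J$ be the set of rows drawn from the normal component. Let the vectors $(N,N')$ equal $(S/\sigma_0,z)$ on $J$ and zero elsewhere.

Write $b=\eta'\beta_{10}+b^\perp$ and $x=\eta'\sigma_0$. By (C4), $|x|$ is bounded away from zero. Define
$$r=Y-Wb+xN-\Delta(z-N'),\qquad F(y,y')=\Gamma(r-yN-y'N').$$
Given $(J,r,\mathcal V)$, the vectors $N$ and $N'$ are independent and standard normal on $J$. On $E_j$, outside exponentially small probability, $|J|\ge n/C$ and $\|r\|_1\le Cn$. With $\bar x=\operatorname{sgn}(x)\sqrt{x^2+\Delta^2}$, the left side of (8) equals $I_1+I_2+I_3$, where
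$$I_1=F(x,\Delta)-F(\bar x,0),\quad I_2=F(\bar x,0)-F(x,0),\quad I_3=F(x,0)-\Gamma(Y-Wb).$$
Each bound below holds with the required probability, with constants independent of $K$.

For $I_1$ we use the rotation argument of Maurey and Pisier (Pisier, 1986). The two points are joined by an arc of length at most $C|\Delta|$ on a circle about the origin. At each point of the arc, the tangential derivative of $F$ is conditionally centred normal with variance at most $n$. By Jensen's inequality, $I_1$ is sub-Gaussian with variance parameter $Cn\Delta^2$. Thus $I_1\ge-C|\Delta|\sqrt{n\log n}$.

For $I_3$, take a subgradient $a$ of $\Gamma$ at $Y-Wb$ that depends only on $(W,Y,\mathcal V)$. Then
$$I_3\ge-\Delta\{a^T(z-m)-a^TN'+a^Tm\}.$$
The first two terms in braces are sub-Gaussian with variance parameter $Cn$. On $E_j$, $|a^Tm|\le Cn/\sqrt d$. Hence $I_3\ge-C|\Delta|\sqrt{n\log n}$.

For $I_2$, convexity gives $I_2\ge(\bar x/x-1)\{F(x,0)-F(0,0)\}$. We bound the last difference from below. For every $v\in\mathcal V$,
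$$\sum_iE_N\rho_\tau(r_i-v_i-xN_i)\ge\Gamma(r)+n/C.\tag{9}$$
Indeed, if $\sum\rho_\tau(r_i-v_i)\ge\Gamma(r)+n$, this follows from Jensen's inequality. Otherwise half of the rows in $J$ have $|r_i-v_i|\le C$, and each of them has a Jensen gap of at least $1/C$.

Next,
$$\rho_\tau(r_i-v_i-xN_i)-\rho_\tau(r_i-v_i)=-\int_0^xN_i\psi(r_i-v_i-yN_i)\,dy .$$
For each $y$, only $(Cn/d)^d=e^{o(n)}$ sign patterns occur as $v$ ranges over $\mathcal V$. By symmetrization, the expected supremum over $v$ of the centred sum of these terms is $o(n)$. With (9), this gives $E_NF(x,0)\ge F(0,0)+n/C$. Gaussian concentration then yields $I_2\ge n\Delta^2/C$.

The three bounds sum to at least $(K^2/C-CK)\log n$, which proves (8).

Take a union over both signs of $\Delta$ and an $n^{-2}$-net of $b$. By (4), the likelihood ratio on $\Omega\cap\{T_j\ge t-2/t\}$ is at most $Ctd/p$. Summing over $j$ and the two column signs therefore costs a further factor $Ctd\le Cn^2$, and the total failure probability tends to zero.

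Moving from the net to $\tilde b$ changes (8) by $O(1/n)$. So w.h.p., for every $j\in\mathcal N$, the convex function $y\mapsto\Gamma(Y-W\tilde b-yZ_j)$ is larger at $\pm|\Delta|$ than at zero. Its minimizer $\tilde\theta_j$ lies between these points. ∎

**Proof of Theorem 2.2.3:**

Let $(\hat b,\hat\theta)$ minimize (1), and let $s$ be the number of nonzero entries of $\hat\theta$. The bounds below are uniform in $\lambda$. Comparison with the zero vector shows that (F3) applies. If $s\ge1$, the optimality conditions and (6) give
$$\kappa\hat\theta_j=\operatorname{sgn}(h_j+u+e_j)\,\big(|h_j+u+e_j|-\lambda_j\big)_+,\qquad\kappa\ge1/C.\tag{10}$$
Comparison with $(b_*,\theta_*)$ gives
$$L_n(\hat b,\hat\theta)+\sum_{j\in\mathcal N}\lambda_j|\hat\theta_j|\le R_*+C\lambda/\mu+o_P(1).\tag{11}$$
We take $r^0=\varepsilon$ except in Step 5. Put $L^o=\min_bL_n(b,0)$, so that $L^o\to R_0$ in probability.

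*Step 1: proof of part 1.* By (5) and (7), $|h_j+u+e_j|\le C\sqrt{d/n}$. Also $\lambda_j\ge\lambda-|\tilde\theta_j|$. Lemma 4.4 and (10) therefore show that w.h.p.
$$s\ge1\quad\text{implies}\quad\lambda\le C\sqrt{d/n}.\tag{12}$$
Hence $\hat\theta=0$ at $\lambda_n$. By (C4) and Theorem 2.2.1, the SCAD weights of the significant predictors vanish w.h.p. for all $\lambda$ below a positive constant. Their ridge weights are $o_P(n^{-1/2})$.

The classical fixed-dimensional expansion (Pollard, 1991; Koenker, 2005) is
$$n\{L_n(\beta_{10}+v/\sqrt n,0)-L_n(\beta_{10},0)\}=-n^{-1/2}v^TW^Ta^0+\tfrac12f(0)\|v\|^2+o_P(1),$$
uniformly on compact sets. The penalty adds $o_P(1)$ to it. By convexity, the fit at $\lambda_n$ has loss $L^o+o_P(1/n)$, and every fit $(b,0)$ with such a loss has the stated normal limit. In particular,
$$BIC(\lambda_n)=\log L^o+k\log n/n+o_P(1/n).\tag{13}$$

In Steps 2–4 we assume $\log p=o((\log n)^2)$.

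*Step 2: fits that omit a fixed fraction of the noise predictors.* Let $a^o$ be a dual solution of the regression on $W$ alone, so that $W^Ta^o=0$ and $Y^Ta^o=nL^o$. It is independent of all unscreened noise columns. Hence w.h.p. $\|Z^Ta^o/n\|_\infty\le C\mu$. Since $\rho_\tau(x)\ge a_i^ox$,
$$L_n(\hat b,\hat\theta)\ge L^o-C\mu\|\hat\theta\|_1.\tag{14}$$

Fix $\zeta\in(0,1/2]$, and suppose that $1\le s\le(1-\zeta)d$. For any number $\bar\lambda$, put
$$v_j=|h_j-\bar h+e_j|+|\lambda_j-\bar\lambda|.$$
At least $\zeta s$ indices have zero coefficient, so one of them, say $l$, has $v_l\le\|v\|_{(s)}/\sqrt{\zeta s}$. By (10), $|\bar h+u|\le\bar\lambda+v_l$, and hence $\kappa|\hat\theta_j|\le v_j+v_l$. Therefore
$$\|\hat\theta\|\le C_\zeta\Big(\sqrt{s\Lambda_s/n}+\mu+\|(\lambda_j-\bar\lambda)_{j\in\mathcal N}\|_{(s)}\Big).\tag{15}$$

The initial estimator has zero scores. By (5)–(7), $\tilde\theta$ is within $C\sqrt{d/n}$ of a constant vector. The same is true of the noise weights, which are a 1-Lipschitz function of $\tilde\theta_j$. Thus (15) gives $\|\hat\theta\|_1\le C_\zeta d/\sqrt n$. Since $\mu d/\sqrt n\asymp\sqrt{\log p}/\log n\to0$, we obtain from (14)
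$$L_n(\hat b,\hat\theta)\ge R_0-o_P(1)\qquad\text{whenever } s\le(1-\zeta)d.\tag{16}$$

*Step 3: a sharper bound for $1\le s\le d/4$.* By (11) and (16), $\lambda\ge\mu/C$. By Lemma 4.4 and (C3), this exceeds $\|\tilde\theta\|_\infty$. Hence $|\lambda_j-\lambda|\le\gamma_n$ on $\mathcal N$. Now (15), with $\bar\lambda=\lambda$, yields
$$\|\hat\theta\|+|c(\hat\theta)|\le(1+\mu\sqrt s)\|\hat\theta\|\le C(s/d)^{1/3}.$$

By (12), the significant predictors carry only ridge weights. Comparison with $(\beta_{10},0)$ and the Lipschitz property of $\bar L_n$ give
$$L_n(\hat b,0)-L_n(\beta_{10},0)\le C(s/d)^{1/3}.$$
On bounded sets, this loss difference is within $O_P(n^{-1/2})$ of $R(b,0)-R_0$, which is at least $\|b-\beta_{10}\|^2/C$. Thus
$$\|\hat b-\beta_{10}\|^2\le C(s/d)^{1/3}.\tag{17}$$

Under $Q$, the residual at this parameter is $\varepsilon-V$ with $EV^2\le C(s/d)^{1/3}$. Since $f$ is bounded,
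$$\delta\le Q(|\varepsilon|\le|V|)\le C(EV^2)^{1/3}\le C(s/d)^{1/9}.$$
Substitution in (7) gives
$$\|e\|_{(s)}\le C\sqrt{s/n}\,\Big\{\Lambda_s^{1/2}(s/d)^{1/27}+d^{-1/18}\sqrt{\log p}\Big\}\le C\sqrt{s/n}.$$

Among the $2s$ indices with the largest $h_j$, at least $s$ have zero coefficient. One of these, say $l$, has $|e_l|\le C/\sqrt n$. For each positive coefficient, (10) then gives
$$\kappa\hat\theta_j\le h_j-h_{(2s)}+|e_j|+|e_l|+\gamma_n .$$
Sum over $j$ and apply Lemma 4.1(c), noting that $h_j=H_j/\sqrt n$. Treat the negative coefficients in the same way. We obtain $\|\hat\theta\|_1=O_P(s/\sqrt n)$, uniformly in $\lambda$. By (14),
$$\log L_n(\hat b,\hat\theta)\ge\log L^o-O_P\big(s\sqrt{\log p}/n\big).\tag{18}$$

*Step 4: BIC below the threshold.* Suppose that $D>D_*$, and choose $\zeta$ with $(1-\zeta)D>D_*$. We compare every candidate with (13).

- If $1\le s\le d/4$, then $edf\ge k+s/2$. This is immediate for $s>2k$, and it follows from (17) otherwise. By (18), the extra charge exceeds the gain.
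- If $d/4<s\le(1-\zeta)d$, then (16) gives $BIC\ge\log R_0+D/4-o_P(1)$.
- If $s>(1-\zeta)d$, then (F1) gives $BIC\ge\log R_*+(1-\zeta)D-o_P(1)$, and this constant exceeds $\log R_0$.
- If $s=0$ and a significant coefficient vanishes, the loss exceeds $R_0$ by a positive constant w.h.p.

So w.h.p. the selected fit has exactly the true support. By (13), its loss is $L^o+o_P(1/n)$. Step 1 now proves part 2.

Suppose instead that $D<D_*$. By (11), any sequence $\lambda=o(\mu)$ has $BIC\le\log R_*+D+o_P(1)$, and this constant is below $\log R_0$. By (16), the selected fit w.h.p. has $s>(1-\zeta)d$. Its log loss is then at most $\log R_*+\zeta D+o_P(1)$. Since $\zeta$ is arbitrary, (F2) applies to it.

*Step 5: BIC above the threshold.* Let $\log p/(\log n)^2\to\infty$. We can then choose $\lambda$ with
$$\sqrt n/d\ll\lambda\ll\mu .$$
By (11), (F1) and (F2), the corresponding fit has loss $R_*+o_P(1)$. It also satisfies $\sum_{\mathcal N}\lambda_j|\hat\theta_j|=o_P(1)$ and $(\hat b,c(\hat\theta),\|\hat\theta\|)\to(b_*,c_*,0)$ in probability.

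Apply Lemma 4.3 with $r^0=r_*$ and sparsity bound $d$. By (C4), $\kappa\le C$ and $r_*$ has no atom at zero. Hence $\delta=o_P(1)$ and $\|e\|=o_P(\sqrt{d/n})$.

Fix $\zeta>0$. At most $\|\tilde\theta\|^2/\lambda^2=o_P(d)$ indices have $|\tilde\theta_j|>\lambda$. For the other indices, $\lambda\le\lambda_j\le\lambda+\gamma_n$. Among these, at most $C\sqrt n/(\zeta\lambda)=o(d)$ have $\kappa|\hat\theta_j|>\zeta/\sqrt n$, and $o_P(d)$ have $|e_j|>\zeta/\sqrt n$.

By (10), every remaining index with a nonzero coefficient has $H_j$ within $3\zeta$ of one of the two numbers $\sqrt n(\pm\lambda-u)$. Lemma 4.1(b) allows at most $C\zeta d$ such indices. Since $\zeta$ is arbitrary, $s=o_P(d)$, and so
$$BIC(\lambda)=\log R_*+o_P(1).$$
The fit at $\hat\lambda$ therefore has loss at most $R_*+o_P(1)$, and (F2) applies to it.

In both cases of part 3, (F2) gives $\|\hat\beta_n(\hat\lambda)-\eta\beta_0\|\to0$ in probability. Finally, the Cauchy–Schwarz inequality gives $s\mu^2\ge c(\hat\theta)^2/\|\hat\theta\|^2$, which tends to infinity in probability. This proves the assertion about $edf$. ∎

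## 5. DISCUSSION

Under (C1)–(C4) with $D>D_*$, the oracle property of the complete procedure extends to $\log p=o((\log n)^2)$ and fails when $\log p\gg(\log n)^2$. The failure occurs with independent predictors, a fixed signal and successful screening. It does not contradict the theorems of Amin et al. (2015), which involve neither screening nor BIC. When $\eta<0$, the limiting model error $(1-\eta)^2\|\beta_0\|^2$ exceeds that of the zero estimator. Retaining fewer predictors can make matters worse, as Example 3.2 shows. A deterministic penalty level as in Theorem 2.2.3(1) avoids the failure.

The results are asymptotic and concern the one-step estimator. They do not cover polynomial $p$, the boundary cases $\log p\asymp(\log n)^2$ and $D=D_*$, correlated predictors, or errors without a mean.
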